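# A Sixth-Root Law for Probabilistic Hill-Climbing

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic hill-climbers such as PALO solve one hypothesis selection problem after another, and their sample complexity has been bounded one stage at a time. This paper determines the sample complexity of the whole task. Suppose there are $N$ hypotheses, each with at most $k$ neighbours, and their utilities can be observed only through noisy samples. We show that the optimal number of samples for finding an $\epsilon$-local optimum is

$$\frac{k}{\epsilon^2}\cdot\max\Big\{1,\ \min\Big\{\big(N/k^2\big)^{1/4},\ \big(N/k\big)^{1/6},\ 1/\epsilon\Big\}\Big\}.$$

The formula holds up to logarithmic factors in general, and up to constant factors when $N\le k^4$ or $N\ge k^2/\epsilon^{10}$. Earlier methods give $(N/k)^{1/2}$ in place of the two roots. When $N\le k^2$, an entire search is therefore no more expensive, in order, than one selection among $k$ hypotheses. On the Boolean hypercube the sample complexity is $\epsilon^{-2}\min\{2^{k/6},1/\epsilon\}$, up to a polynomial in $k$.

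## 1 Introduction

A speed-up learner seldom selects a hypothesis only once. It compares its problem solver with a few transformed versions, adopts a better one, and continues until no transformation helps. Greiner's PALO algorithm (Greiner 1992, Greiner 1996) does this with a statistical guarantee. Each comparison requires running solvers on test problems, and these runs dominate the cost of learning.

Fong studied this cost for a single stage (Fong 1995). He proved that a whole spectrum of sampling strategies, from even exploration to strong exploitation, share one worst case bound, and that any of them can be used inside PALO. He also conjectured that a cheap learner has to balance the two tendencies. His analysis leaves open the quantity that the user finally pays for: **how many samples does the whole search need?**

Three answers follow from earlier work. We state them for $N$ hypotheses, $k$ neighbours and utilities in $[0,1]$, ignoring logarithms.

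- Climbing takes up to $1/\epsilon$ stages, and hence $k/\epsilon^3$ samples.
- Selecting from the entire space takes $N/\epsilon^2$ samples.
- Aldous's algorithm (Aldous 1983) is optimal in the worst case without noise. It takes $\sqrt{Nk}/\epsilon^2$ samples when each query is replaced by an average.

We show that a learner can do polynomially better than all three, and we prove that our learner is essentially optimal. At constant confidence, the sample complexity is the smaller of $k/\epsilon^3$ and the entry below.

| Size of the space | Sample complexity |
|---|---|
| $N\le k^2$ | $k/\epsilon^2$ |
| $k^2\le N\le k^4$ | $k^{1/2}N^{1/4}/\epsilon^2$ |
| $N\ge k^4$ | $k^{5/6}N^{1/6}/\epsilon^2$, up to logarithms |

For example, with bounded $k$ and $N=1/\epsilon^2$, the best of the earlier bounds is $\epsilon^{-3}$, while the true exponent is $7/3$.

The saving comes from an exchange between climbing and exploring. A climb of $m$ steps gains about $m\epsilon$ in utility. It therefore repairs an error of $m\epsilon$ made during exploration, and tolerating that error makes exploration $m^2$ times cheaper. With about $\sqrt{Nk}$ hypotheses to explore, the total is

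$$\frac{1}{\epsilon^2}\Big(\underbrace{km}_{\text{climbing}}+\underbrace{\sqrt{Nk}/m^2}_{\text{exploring}}\Big),$$

which is least near $m=(N/k)^{1/6}$. Over a whole search, the balance between exploration and exploitation thus affects the exponent of the worst case cost.

## 2 The Local Selection Problem

A *search space* $G$ is a finite set of hypotheses in which each hypothesis $v$ has a set $\Gamma(v)$ of neighbours. Its *degree* is $\max_v|\Gamma(v)|$. It is *symmetric* if the neighbour relation is symmetric. The learner knows $G$ and may sample any hypothesis at any time. Each call to $\text{Query}(v)$ returns an independent utility in $[0,1]$ from an unknown distribution with mean $\mu(v)$.

We call $v$ *improvable* if $\mu(w)>\mu(v)+\epsilon$ for some $w\in\Gamma(v)$, and *$\epsilon$-locally optimal* otherwise. An algorithm is *probably approximately locally optimal (PALO)* if, for all utility distributions, it halts almost surely and returns an $\epsilon$-locally optimal hypothesis with probability at least $1-\delta$. Only the output is constrained, so the algorithm need not be a hill-climber.

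Let $Q(G,\epsilon,\delta)$ be the infimum, over PALO algorithms for $G$, of the worst case expected number of samples. Let $Q(N,k,\epsilon,\delta)$ be its maximum over spaces with at most $N$ hypotheses and degree at most $k$. Define

$$M\stackrel{def}{=}\max\big\{1,\ \min\{(N/k^2)^{1/4},\ (N/k)^{1/6},\ 1/\epsilon\}\big\},$$

and let $M^+$ be the same expression with $(N\ln N/k)^{1/6}$ in place of $(N/k)^{1/6}$. All constants below, including those in asymptotic notation, are absolute.

**Theorem 1** *Let $3\le k<N$, $0<\epsilon\le 1/8$ and $0<\delta\le 1/4$. Then*

$$c\,\frac{k}{\epsilon^2}\Big(\frac{M}{1+\log_k M}+\ln\frac1\delta\Big)\ \le\ Q(N,k,\epsilon,\delta)\ \le\ C\,\frac{k}{\epsilon^2}\Big(M^++\ln\frac1\delta\Big).$$

*If $N\le k^4$ or $N\ge k^2/\epsilon^{10}$, then*

$$Q(N,k,\epsilon,\delta)=\Theta\Big(\frac{k}{\epsilon^2}\Big(M+\ln\frac1\delta\Big)\Big).$$

*The lower bounds hold for symmetric spaces with Bernoulli utilities whose means lie in $[1/4,3/4]$.*

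Fong charges each sample according to its utility. If a sample of utility $X$ costs $1-X$, the last sentence of the theorem shows that the same bounds hold for expected total cost.

Sections 3 and 4 prove the upper bound, and section 5 proves the lower bounds.

## 3 A Hill-Climber and its Sample Complexity

### 3.1 The Climbing Procedure

We use two published results.

**Proposition 2 (Hoeffding 1963)** *Let $S_n$ be the sum of the first $n$ of a sequence of independent variables, each confined to an interval of length $\Delta$. For $y>0$,*

$$\Pr\Big[\max_{i\le n}(S_i-\mathbb ES_i)\ge y\Big]\le e^{-2y^2/(n\Delta^2)},$$

*and likewise for deviations below the mean.*

**Proposition 3 (Even-Dar et al 2006)** *For $0<\alpha\le1$ and $0<p\le1/2$, there is a procedure $\text{Select}(U,\alpha,p)$ that draws $O(|U|\alpha^{-2}\ln(1/p))$ samples and, with probability at least $1-p$, returns $u\in U$ with $\mu(u)\ge\max_{w\in U}\mu(w)-\alpha$.*

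A *difference* for $(w,v)$ is a fresh value of $\text{Query}(w)-\text{Query}(v)$. It lies in $[-1,1]$. Let $n_0=\lceil\epsilon^{-2}\rceil$. The climber avoids spending much on poor neighbours by means of the following test.

> **Screening $w$ against $v$:** *Draw differences for $(w,v)$, and let $S_n$ be the sum of the first $n$. Reject $w$ at the first $n\le n_0$ with $S_n\le-4n^{1/3}n_0^{1/6}$. If there is no such $n$, then $w$ survives.*

```
Algorithm Climb(v, B):
  draw a deadline uniformly from {1, ..., B};
  j := 1;
  repeat                                   (one "attempt")
    if v has no neighbours, return v;
    screen every neighbour of v against v;
    if some neighbour survives then
      u := Select(survivors, ε/4, 1/10);
      draw 128·j·n0 differences for (u, v);
      if their average is at least ε/2 then v := u; j := 0;
    j := j + 1;
  When the sample whose number equals the deadline is about
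  to be drawn, interrupt the loop and return the current v.
```
*Figure 1: A Hill-Climber with a Random Deadline*

The procedure in figure 1 draws at most $B$ samples. It sometimes moves downhill, and it does not try to recognize a local optimum. This is how it avoids paying for a union bound over its stages. To analyse it we ask how much one stay at a hypothesis costs, how fast the utility rises, and how many samples are drawn at improvable hypotheses in total.

### 3.2 The Cost of One Stay

Write $x(v)=\mu(v)/\epsilon$. Let $\phi(y)=1$ for $y\le1$ and $\phi(y)=y^{-3/2}$ for $y>1$, with $\phi(\infty)=0$.

**Proposition 4** *If $\mu(w)\ge\mu(v)$, screening rejects $w$ with probability at most $1/10$. For any $w$, put $f=\phi(x(v)-x(w))$. Then screening draws $O(f/\epsilon^2)$ samples in expectation, and $w$ survives with probability $O(f)$.*

**Proof:** Suppose $\mu(w)\ge\mu(v)$. Rejection at some $n\in(n_02^{-i-1},\,n_02^{-i}]$ requires a downward deviation of at least $4\sqrt{n_0}\,2^{-(i+1)/3}$. By proposition 2, this has probability at most $\exp(-5\cdot2^{i/3})$. The sum over $i\ge0$ is less than $1/10$.

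Let $\nu$ be the number of differences drawn, and put $g=\mu(v)-\mu(w)\le1$. If $g\le\epsilon$, then $f=1$ and the remaining claims are immediate. Otherwise consider $n\ge(8/g)^{3/2}n_0^{1/4}$. For such $n$ we have $4n^{1/3}n_0^{1/6}\le ng/2$, and so $\Pr[\nu>n]\le e^{-ng^2/8}$. Hence

$$\mathbb E\nu\le1+(8/g)^{3/2}n_0^{1/4}+8/g^2=O(f/\epsilon^2).$$

A survivor has $\nu=n_0$, so Markov's inequality gives the last claim. □

For the rest of this section, imagine the loop running without a deadline. Let $v_0,v_1,\dots$ be the successive current hypotheses, and put $x_t=x(v_t)$. If a stay never ends, set all later $x_t$ to $\infty$. Since $j$ is reset at each move, $(v_t)$ is a Markov chain.

**Proposition 5** *Conditionally on $v_t=v$, the following hold.*

*(a) If $w\in\Gamma(v)$ and $\mu(w)>\mu(v)+\epsilon$, then each attempt, with probability at least $1/2$, moves to some $u$ with $\mu(u)\ge\mu(w)-\epsilon/4$.*

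*(b) If $v$ is improvable, the expected number of samples in the stay is*
$$O\Big(\epsilon^{-2}\sum_{w\in\Gamma(v)}\phi(x(v)-x(w))\Big).$$

*(c) For every $v$, we have $\mathbb E\,e^{-4(x_{t+1}-x_t)}\le1/2$.*

**Proof:** (a) Except with probability $1/10+1/10$, the neighbour $w$ survives and Select returns such a $u$. Then $\mu(u)-\mu(v)\ge3\epsilon/4$, and the final comparison fails with probability at most $e^{-4}$.

(b) Let $H$ denote the sum. Since $v$ is improvable, $H\ge1$. By (a), attempt $j$ takes place with probability at most $2^{1-j}$. By propositions 3 and 4, it then draws $O((H+j)/\epsilon^2)$ samples in expectation. Sum over $j$.

(c) Let $Y=-4(x_{t+1}-x_t)$ and $y\ge1$. The event $Y\ge y-2$ is a move that gains at most $\epsilon/2-y\epsilon/4$. It requires the average in some final comparison to exceed its mean by at least $y\epsilon/4$. Its probability is therefore at most $\sum_{j\ge1}e^{-4jy^2}\le2e^{-4y}$. It follows that

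$$\mathbb E\,e^Y\le e^{-1}+\int_1^\infty e^{y-2}\cdot2e^{-4y}\,dy<\frac12 .\qquad\square$$

### 3.3 The Cost of a Whole Climb

A hypothesis may be a neighbour at many stages. The next theorem charges each high-utility hypothesis only a constant number of times.

**Theorem 6** *Let $\theta$ be real, and suppose at most $s$ hypotheses have mean above $\theta$. Put $h=1+\max\{0,\theta-\mu(v_0)\}/\epsilon$, and let $v=\text{Climb}(v_0,B)$. Then*

*(a) $\Pr[v\text{ is improvable}]=O\big((kh+s)/(\epsilon^2B)\big)$;*

*(b) $\Pr[v\text{ is improvable and }\mu(v)\le\theta]=O\big(kh/(\epsilon^2B)\big)$;*

*(c) $\Pr[\mu(v)<\mu(v_0)-\epsilon]\le e^{-4}$.*

**Proof:** By proposition 5(c), $2^te^{-4(x_t-x_0)}$ is a nonnegative supermartingale. The maximal inequality gives (c). Markov's inequality gives $\Pr[x_t\le x_0+t/8]\le(\sqrt e/2)^t$. Since $\phi$ is nonincreasing, every real $z$ satisfies

$$\sum_{t\ge0}\mathbb E\,\phi(x_t-z)\le\sum_{t\ge0}\Big[(\sqrt e/2)^t+\phi(x_0+t/8-z)\Big]=O\big(1+\max\{0,z-x_0\}\big).\tag{1}$$

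The deadline is uniform and independent of the run. So the probability of returning a member of a given set of improvable hypotheses is at most $1/B$ times the expected number of samples drawn during stays in that set.

For (b), each stay at an improvable hypothesis costs $O(k/\epsilon^2)$ in expectation. By (1) with $z=\theta/\epsilon$, the expected number of stays with $\mu(v_t)\le\theta$ is $O(h)$.

For (a), proposition 5(b) reduces the claim to

$$\mathbb E\sum_t\sum_{w\in\Gamma(v_t)}\phi(x_t-x(w))=O(kh+s).\tag{2}$$

Neighbours with $\mu(w)\le\theta$ contribute at most $k\,\phi(x_t-\theta/\epsilon)$ at time $t$. By (1), their total contribution is $O(kh)$.

Now fix $w$ with $\mu(w)>\theta$, and let $\sigma$ be the first $t$ with $x_t\ge x(w)-1$. Whenever $t<\sigma$ and $w\in\Gamma(v_t)$, proposition 5(a) gives $\sigma=t+1$ with conditional probability at least $1/2$. The expected number of such times is thus at most 2. From time $\sigma$ on, apply (1) to the chain restarted at $\sigma$, with $z=x(w)$. This bounds the remaining contribution of $w$ by $O(1)$. There are at most $s$ such $w$, and (2) follows. □

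## 4 Trading Off Climbing and Exploration

### 4.1 What Exploration Must Achieve

By theorem 6, a climb is cheap if few hypotheses lie far above its starting point. Random exploration at low precision supplies such a starting point. It does not say where the better hypotheses are. In large spaces we locate the relevant ones by a second exploration, this time along the edges.

In this section $N$ is the actual number of hypotheses, which suffices because $M^+$ increases with $N$. Put

$$m=M^+,\qquad a=m\epsilon\in[\epsilon,1],\qquad B=\lceil C_1km/\epsilon^2\rceil,$$

where $C_1$ is a sufficiently large constant. By the definition of $M^+$, at least one of the following holds:

$$\text{(A) } m=1/\epsilon;\qquad\text{(B) } N\le k^2m^4;\qquad\text{(C) } N>k^2\ \text{ and }\ N\ln N=km^6.$$

In each case we will find an $\epsilon$-local optimum with probability at least $1/4$, always drawing $O(km/\epsilon^2)$ samples. In case (A), run $\text{Climb}(v_0,B)$ from any $v_0$ and apply theorem 6(a) with $\theta=1$ and $s=0$.

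### 4.2 The Warm Start Strategy and its Sample Complexity

For an integer $1\le s\le N$, let $\theta_s$ be the $s$-th largest mean. Fewer than $s$ hypotheses have mean above $\theta_s$.

> **Warm Start Strategy:** *Let $U$ consist of $\lceil3N/s\rceil$ independent uniformly random hypotheses. Set $v_0=\text{Select}(U,a,1/20)$ and $v_1=\text{Climb}(v_0,B)$.*

**Proposition 7** *Choosing $v_0$ takes $O(N/(sa^2))$ samples, and $\mu(v_0)\ge\theta_s-a$ with probability at least $9/10$.*

**Proof:** The set $U$ misses the $s$ best hypotheses with probability at most $e^{-3}<1/20$. Now apply proposition 3. □

**Theorem 8** *In case (B), take $s=\min\{N,\lceil km\rceil\}$. The warm start strategy draws $O(km/\epsilon^2)$ samples, and $v_1$ is $\epsilon$-locally optimal with probability at least $4/5$.*

**Proof:** We have $N/s\le km^3$, which gives the sample bound. When $\mu(v_0)\ge\theta_s-a$, theorem 6(a) applies with $\theta=\theta_s$ and $h\le1+m$. It bounds the probability that $v_1$ is improvable by $O(1/C_1)\le1/10$. □

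### 4.3 The Flooding Strategy and its Sample Complexity

In case (C), take $s=\lceil m^3/\ln N\rceil$. Since $N/k>\sqrt N\ge\ln N$, we have $m^3\ge\ln N$. Consequently

$$s\le N,\qquad N/s\le km^3,\qquad s\ln N\le2m^3.\tag{3}$$

> **Flooding Strategy:**
> 1. *Obtain $v_1$ from the warm start strategy.*
> 2. *Starting from $W=\{v_1\}$, repeatedly add to $W$ any neighbour $w$ of a member of $W$ such that $\hat\mu(w)\ge\hat\mu(v_1)-5a$. Each estimate $\hat\mu$ is computed once, when first needed, from $\lceil2\ln N/a^2\rceil$ fresh samples. If $|W|$ ever exceeds $s$, return $v_1$.*
> 3. *Let $v_2$ maximize $\hat\mu$ on $W$. Compute $v_3=\text{Climb}(v_2,B)$ in the search space restricted to $W$.*
> 4. *Return $v_1$ or $v_3$ according to a fair coin.*

The first climb lifts the learner so far above the bulk of the space that crude estimates can tell the two apart. The flood then stays small, and the second climb starts near its top.

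**Theorem 9** *In case (C), the flooding strategy draws $O(km/\epsilon^2)$ samples and returns an $\epsilon$-locally optimal hypothesis with probability at least $1/4$.*

**Proof:** Step 2 estimates at most $1+ks$ hypotheses. By (3), the total number of samples is

$$O\Big(\frac{N}{sa^2}+B+\frac{ks\ln N}{a^2}\Big)=O\Big(\frac{km}{\epsilon^2}\Big).$$

Apply proposition 7, and then theorem 6(b) with $\theta=\theta_s+7a$ and $h\le1+8m$. With probability at least $4/5$, either $v_1$ is $\epsilon$-locally optimal or

$$\mu(v_1)>\theta_s+7a.\tag{4}$$

Suppose (4) holds. We may imagine the estimates of all $N$ hypotheses drawn in advance. By proposition 2, they are all within $a$ of their means, except with probability $2/N^3<1/100$. Suppose this holds too.

Every hypothesis admitted to $W$ has mean at least $\mu(v_1)-7a>\theta_s$. So $|W|<s$, and step 2 runs to completion. Every neighbour $w$ of a member of $W$ that is left outside $W$ satisfies

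$$\mu(w)<\mu(v_1)-3a.\tag{5}$$

Also $\mu(v_2)\ge\max_W\mu-2a\ge\mu(v_1)-2a$.

Apply theorem 6(a) inside $W$, with $\theta=\max_W\mu$. No member of $W$ lies above $\theta$, and $h\le1+2m$. Thus $v_3$ is $\epsilon$-locally optimal within $W$, except with probability $1/10$. By theorem 6(c), except with probability $e^{-4}$,

$$\mu(v_3)\ge\mu(v_2)-\epsilon\ge\mu(v_1)-3a.$$

By (5), no neighbour outside $W$ is then better than $v_3$.

Hence at least one of $v_1,v_3$ is $\epsilon$-locally optimal in $G$ with probability at least $4/5-1/100-1/10-e^{-4}>1/2$. The coin costs a factor of two. □

### 4.4 Certifying the Answer

**Proof of the upper bound in theorem 1:** In round $i=1,2,\dots$, run the appropriate strategy with $\epsilon/4$ in place of $\epsilon$, obtaining a candidate $v$. This change multiplies $M^+$ by at most 4. If $v$ has no neighbours, return it.

Otherwise put $\delta_i=\delta/(4i^2)$ and compute $u=\text{Select}(\Gamma(v),\epsilon/4,\delta_i)$. Estimate $\mu(u)-\mu(v)$ to within $\epsilon/4$, with failure probability at most $\delta_i$. Return $v$ if the estimate is at most $\epsilon/2$.

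If neither the selection nor the estimate fails, a returned $v$ is $\epsilon$-locally optimal. The total probability of error is therefore at most $2\sum_i\delta_i<\delta$.

An $\epsilon/4$-locally optimal candidate is returned with probability at least $15/16$. So each round is the last with conditional probability at least $1/5$. The expected number of samples is at most

$$\sum_{i\ge1}(4/5)^{i-1}\cdot O\Big(\frac{k}{\epsilon^2}\Big(M^++\ln\frac i\delta\Big)\Big)=O\Big(\frac{k}{\epsilon^2}\Big(M^++\ln\frac1\delta\Big)\Big).\qquad\square$$

## 5 A Lower Bound for All Strategies

### 5.1 A Hard Search Space

A hard space must resist climbing, flooding and random exploration together. We hide a rising path in a sequence of trees. Siblings in a tree have almost equal utility, so climbing requires high precision. Each tree has many exits, so flooding is slow. Each tree also has many decoy copies, so random exploration rarely finds it.

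Let $b=k-1\ge2$. Choose integers $D\ge2$ and $J,R\ge1$, put $K=\lceil\log_bD^2\rceil$, and assume

$$2R(J+K)\le D\le\frac1{8\epsilon}.\tag{6}$$

**The tree.** Take a rooted tree with all leaves at depth $J+K$. Vertices at depth $J$ have $\lceil D^2/b^{K-1}\rceil\in[2,b]$ children, and all other internal vertices have $b$ children. The number $L$ of leaves satisfies

$$b^JD^2\le L\le2b^JD^2.$$

Number the leaves $0,\dots,L-1$, and call the parent of leaf $e$ *port $e$*. One vertex serves as up to $b$ ports. Delete the leaves and call the result $T$. The bottom level of $T$ has $b^J$ vertices if $K=1$, and $L/b$ vertices otherwise. Thus $|T|\le4b^{J-1}\max\{b,D^2\}$.

**The space.** A *gadget* consists of two copies of $T$. The *entry tree* has its edges directed towards its root, and the *exit tree* has its edges directed away from its root. One further edge leads from the entry root to the exit root.

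There are stages $r=0,\dots,R$, each with $RL$ gadgets indexed by the integers modulo $RL$. Put $c_r=1$ for even $r$ and $c_r=R$ for odd $r$. For all $r<R$, $g$ and $e$, add an edge from exit port $e$ of gadget $g$ in stage $r$ to entry port $e$ of gadget $g+c_re$ in stage $r+1$.

The *source* is the exit root of gadget 0 in stage 0. All directed paths from the source to a vertex $v$ have the same length $d(v)$. Keep only the reachable vertices with $d(v)\le2R(J+K)$. Two vertices are neighbours if an edge joins them in either direction.

This space is symmetric and has degree at most $b+1=k$. Since $R\le D/4$, its size is at most

$$2(R+1)RL\,|T|\le2D^4\,b^{2J-1}\max\{b,D^2\}.\tag{7}$$

**The utilities.** Choose $e_0,\dots,e_{R-1}$ independently and uniformly from $\{0,\dots,L-1\}$. Let $\pi$ be the directed path that starts at the source, leaves stage $r$ by the edge numbered $e_r$, and ends at an exit root of stage $R$.

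For $v$ in an entry tree, let $A(v)=d(v)$ if $v\in\pi$, and $A(v)=0$ otherwise. For $v$ in an exit tree, let $A(v)$ be the largest $d(u)$ over vertices $u\in\pi$ that are equal to $v$ or are ancestors of $v$ in that tree. Put $A(v)=0$ if there are none. Utilities are Bernoulli with means

$$\mu_\pi(v)=\tfrac12+2\epsilon\,\big(2A(v)-d(v)\big).\tag{8}$$

**Proposition 10** *All means lie in $[1/4,3/4]$. The means of neighbours differ by at least $2\epsilon$. Every vertex except the end of $\pi$ has a better neighbour.*

**Proof:** The first claim follows from $0\le A(v)\le d(v)\le D$ and (6). The second holds because $2A-d$ changes parity along every edge.

On $\pi$, the next vertex is better. A vertex $v\notin\pi$ has a predecessor $u$ with $d(u)=d(v)-1$. If $v$ is a non-root vertex of an exit tree, then $A(u)=A(v)$. Otherwise $A(v)=0\le A(u)$. In both cases $u$ is better than $v$. □

### 5.2 The Sample Complexity of Following the Path

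For $p,q\in[1/4,3/4]$, the divergence between Bernoulli distributions satisfies

$$\mathrm{kl}(p,q)\le\frac{(p-q)^2}{q(1-q)}\le\frac{16}3(p-q)^2.\tag{9}$$

**Theorem 11** *Suppose an algorithm halts almost surely for all utility distributions, and returns the end of $\pi$ with probability at least $3/4$ under every $\mu_\pi$. Then its expected number of samples, averaged over $\pi$, is $\Omega(RJk/\epsilon^2)$.*

**Proof:** We assign weights to samples separately for each of $RJ$ branchings of $\pi$. We show that each branching collects weight $\Omega(k/\epsilon^2)$, and that each sample supplies only constant weight in total.

*Weights.* Fix $0\le r<R$ and $1\le j\le J$. Let $y$ and $y'$ be the vertices of $\pi$ at depths $j-1$ and $j$ of the exit tree that $\pi$ visits in stage $r$. Condition on the part of $\pi$ up to $y$. Then $y'$ is uniform among the $b$ children of $y$.

Let $A_0$ and $\mu_0$ be defined as above from the path cut off at $y$. Define

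$$\omega(v)=\begin{cases}1&\text{if $v$ is a proper descendant of $y$ in its exit tree,}\\ b^{\,j-J}&\text{if $v$ is in stage $r+1$ or $r+2$,}\\ 1/(RJ)&\text{if $v$ is in stage $r+3$ or later,}\\ 0&\text{otherwise.}\end{cases}$$

Both $\mu_0$ and $\omega$ are fixed by the conditioning. We claim that, averaging over the rest of $\pi$,

$$\mathbb E\,(A(v)-A_0(v))^2\le6\,\omega(v)/b\qquad\text{for every }v.\tag{10}$$

If $\omega(v)=0$, then $A(v)=A_0(v)$. If $v$ is a proper descendant of $y$, then $A(v)-A_0(v)\ge t$ requires $\pi$ to take $t$ further steps towards $v$. This has probability at most $b^{-1}2^{1-t}$, and $\sum_{t\ge1}(2t-1)2^{1-t}=6$.

In a later stage, $A_0(v)=0$ and $A(v)\le D$. Moreover $A(v)=0$ unless $\pi$ visits the gadget of $v$. The index of the visited gadget is the sum of the earlier increments $c_ie_i$, which are conditionally independent.

The increment $c_re_r$ is uniform on $L/b^{j-1}$ distinct residues. So any given gadget in a later stage is visited with probability at most $b^{j-J}/(bD^2)$. This proves (10) for stages $r+1$ and $r+2$.

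From stage $r+3$ on, the index includes a term $e+Re'$ with $e,e'$ independent and uniform. Since $R\le L$, this term takes any given residue with probability at most

$$\frac{\lceil L/R\rceil}{L^2}\le\frac2{RL}\le\frac2{bRJD^2},$$

where we used $b^{J-1}\ge J$. This completes the proof of (10).

*Change of measure.* Put $\tau=2^{-16}b/\epsilon^2$. Record the run until the algorithm halts or requests a sample that brings the total weight of its requests to at least $\tau$. Call the second outcome *Reach*. In that outcome the last request is recorded but its answer is not. The answered requests therefore always have total weight below $\tau$.

Let $\mathbb P$ be the joint law of $\pi$ and this record when the samples come from $\mu_\pi$. Let $\mathbb P_0$ be the joint law when they come from $\mu_0$. Under $\mathbb P_0$, the record is independent of the rest of $\pi$. By the chain rule for divergence and (8)–(10),

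$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P)\le\frac{16}3\cdot16\epsilon^2\cdot\frac6b\cdot\tau=\frac1{128}.$$

By Pinsker's inequality, the total variation distance between the two laws is at most $1/16$.

Let $p=\mathbb P_0[\text{Reach}]$. Consider the event that either Reach occurs or the algorithm halts earlier with the correct answer. It has probability at least $3/4$ under $\mathbb P$. Under $\mathbb P_0$ its probability is at most $p+(1-p)/2$, because no vertex is the end of $\pi$ with conditional probability above $1/2$. Thus $(1+p)/2\ge3/4-1/16$, and $p\ge3/8$.

Call a request *charged* unless it is for $y'$ or a descendant of $y'$ in the same exit tree. On Reach, let $Z$ be the fraction of the recorded weight that is charged. Otherwise let $Z=0$. Under $\mathbb P_0$ the child $y'$ is independent of the record, so

$$\mathbb E_0Z\ge(1-1/b)\,p\ge3/16.$$

Since $0\le Z\le1$, we get $\mathbb EZ\ge1/8$. The expected charged weight of the full run is therefore at least $\tau/8$. This remains true when the conditioning is removed.

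*Summation.* Fix $\pi$ and a vertex $v$, and add up the weights charged to one sample of $v$ over all $RJ$ pairs $(r,j)$. The first line in the definition of $\omega$ is charged only when $y$ is the last ancestor of $v$ on $\pi$, so it contributes at most 1. The second line contributes at most $2\sum_{j\le J}b^{j-J}\le4$. The third contributes at most 1.

Hence six times the expected number of samples is at least $RJ\tau/8$. □

### 5.3 Choosing the Parameters

**Proof of the rest of theorem 1:** First take $k+1$ mutually adjacent hypotheses, all Bernoulli with mean $1/2$. At least $k$ of them are returned with probability at most $1/2$. Raising the mean of such a hypothesis by $2\epsilon$ makes it the only correct answer. By the chain rule, data processing and (9), its expected number of samples in the original problem is at least

$$\frac{\mathrm{kl}(1/2,\,1-\delta)}{22\epsilon^2}=\Omega\Big(\frac{\ln(1/\delta)}{\epsilon^2}\Big).$$

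This gives the term $k\epsilon^{-2}\ln(1/\delta)$. It also gives all the stated lower bounds when $M$ is below any fixed constant. Assume from now on that $M$ is large, and put $D=\lfloor M/8\rfloor$. Then $K=O(1+\log_kM)$.

Take $J=1$ and $R=\lfloor D/(2+2K)\rfloor\ge1$. Condition (6) holds. By (7), the space has at most $\max\{k^2M^4,kM^6\}\le N$ hypotheses. Proposition 10 and theorem 11 give

$$Q(N,k,\epsilon,\delta)=\Omega\Big(\frac{kM}{\epsilon^2(1+\log_kM)}\Big).$$

The larger of two lower bounds is at least half their sum, so the general lower bound follows.

If $N\le k^4$, then $M^+=M\le\sqrt k$, and the upper and lower bounds match.

If $N\ge k^2/\epsilon^{10}$, then $M^+=M=1/\epsilon$. Take instead $J=K$ and $R=\lfloor D/(4K)\rfloor\ge1$. Since $b^K\le bD^2$, the bound (7) is at most $2b^2D^{10}\le N$. Now $RJ=\Omega(1/\epsilon)$, and theorem 11 gives $\Omega(k/\epsilon^3)$. □

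## 6 Implication to Search over Sets of Rules

Suppose a problem solver is specified by switching each of $k$ control rules on or off, and a transformation toggles one rule. The search space is then the hypercube $\{0,1\}^k$. The sixth root is the correct exponent for this space as well.

**Theorem 12** *There is a constant $c>0$ such that, for all sufficiently large $k$ and all $\epsilon\le c/k$,*

$$Q(\{0,1\}^k,\epsilon,1/4)=\epsilon^{-2}\min\{2^{k/6},\,1/\epsilon\}$$

*up to a factor polynomial in $k$.*

**Proof:** The upper bound follows from theorem 1. For the lower bound, put $q=\lceil\log_24k\rceil$, $n=k-q-5$ and $\epsilon'=30k\epsilon$. Let $G'$ be the space of section 5.3 with $J=1$, degree 3, at most $2^n$ hypotheses and accuracy $\epsilon'$. Since $2^n\ge2^k/(256k)$, theorem 11 gives the desired lower bound for finding the end of $\pi$ in $G'$. We transfer it to the hypercube.

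*Embedding.* Label the vertices of $G'$ by distinct strings in $\{0,1\}^n$. Split the hypercube coordinates into $n$ label bits, $q$ clock bits, two switch bits and three colour bits. Place each vertex of $G'$ at its label, with all other bits zero. We will realize the edges of $G'$ by internally disjoint paths of length at most $30k$.

Since $G'$ is bipartite of degree at most 3, its edges split into three matchings. View each matching as a permutation of $\{0,1\}^n$ that exchanges matched labels. Every permutation of $\{0,1\}^n$ is a composition of $2n-1$ permutations, each of which alters only one fixed coordinate (Beneš 1965). Pad this list with identities to length $2^{q-1}$. The clock will follow a cyclic Gray code of length $2^q$, starting at zero.

For each edge, start at one endpoint and turn on the colour bit of its matching. Then do the following for each permutation in the list.

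1. Change the switch from 00 to 01 or 10, recording the present value of the relevant label bit.
2. Flip that label bit if the permutation requires it.
3. Change the switch to 11 and advance the clock.
4. Change the switch to 10 and then to 00, and advance the clock again.

Finally turn off the colour bit. The path has reached the other endpoint in at most $7\cdot2^{q-1}+2\le30k$ steps.

At an interior vertex, the colour, clock and switch identify the matching and the progress through the list. When the clock is at an even position and the switch is 01 or 10, the switch also restores the old label bit. Inverting the permutations then recovers an endpoint of the edge, and so the edge itself. Hence the paths are internally disjoint.

*Utilities.* Interpolate $\mu_\pi$ linearly along each path. By proposition 10, each step changes the mean by at least $2\epsilon'/(30k)=2\epsilon$. Give a vertex at distance $i\ge1$ from the embedded graph the mean $1/4-2\epsilon i$, which is nonnegative when $c\le1/8$. Every vertex of the hypercube, except the end of $\pi$, is now improvable.

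A Bernoulli sample on a path can be produced by sampling one of its two endpoints, chosen with the interpolation weights. All other means are known. So a PALO algorithm for the hypercube finds the end of $\pi$ in $G'$ without drawing any more samples, and theorem 11 applies. □

## 7 Related Work

The PALO criterion is due to Greiner, whose analysis gives $O(k\epsilon^{-3}\ln(k/(\epsilon\delta)))$ evaluations in our setting (Greiner 1992, Greiner 1996). His algorithm also guarantees that every move is an improvement, which ours does not. Fong showed how to use other sampling strategies within one stage (Fong 1995). Theorem 1 shows that the order $k/\epsilon^3$ cannot be improved in large spaces, that the logarithmic factor on it can be removed, and that polynomial savings are available in smaller spaces.

A single selection is now well understood. Its worst case sample complexity is $\Theta(k\epsilon^{-2}\ln(1/\delta))$ (Even-Dar et al 2006, Mannor & Tsitsiklis 2004), and the first paragraph of section 5.3 is the standard proof of the lower bound. Later work treats sampling costs (Kanarios et al 2024, Qin & Russo 2024) and instance-wise complexity (Aronow et al 2026, Yao et al 2026). These results concern one fixed pool of hypotheses.

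With exact utilities, a random warm start followed by climbing takes $O(\sqrt{Nk})$ queries (Aldous 1983, Aaronson 2006). This is tight on the hypercube, where the quantum complexity is $\Theta(2^{k/3}k^{1/6})$ (Zhang 2009), and nearly tight on expanders of constant degree (Brânzei et al 2023). Our sixth root is consistent with these results. The flooding strategy may still examine about $\sqrt{Nk}$ hypotheses, but it examines most of them crudely. Noisy optimization on graphs has also been studied under unimodality (Combes & Proutière 2014) and convexity (Nguyen et al 2019). We make no such assumption.

Several of our tools are borrowed. The warm start is Aldous's. Returning a random iterate is a device from stochastic optimization (Ghadimi & Lan 2013). Hidden paths are the usual basis for lower bounds in local search, and our stages resemble Zhang's clock. Transferring hardness by embedding one graph in another is also familiar (Babichenko et al 2019). The new elements are the exchange of climbing steps for precision, the flooding step, the accounting in theorem 6, and the construction and weighting in section 5.

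## 8 Conclusion

We determined the sample complexity of finding an approximate local optimum from noisy utilities. The main results are these: (1) the dependence on the size of the space passes from a constant to a fourth root to a sixth root, and then saturates at $k/\epsilon^3$; (2) a learner that alternates crude exploration with precise climbing attains these rates; (3) the sixth root is already necessary on the hypercube.

For $k^4<N<k^2/\epsilon^{10}$, our upper and lower bounds can differ by a factor of $O(\ln^{7/6}N)$. We have not determined the exact logarithmic factor in that range.
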